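# A Short Proof of the Kronecker Fast Johnson–Lindenstrauss Guarantee Using One Extra Sample

Claude

*Autonomous unpublished manuscript*

**Abstract.** Malik and Becker [arXiv:1911.08424] gave an explicit number of rows with which the Kronecker fast Johnson–Lindenstrauss transform (KFJLT) preserves the distances among finitely many Kronecker vectors. We give a short proof of their theorem, constants included. The proof compares the sketch with a sketch that has one more row, drawn according to leverage scores. It needs no coherence bound, subspace embedding or Chernoff bound, and it assumes only the inequalities of Hölder, Minkowski and Markov and the AM–GM inequality. The resulting bound is smaller than the original one, does not involve the ambient dimensions, and holds for arbitrary vectors.

## 1. Introduction

Johnson and Lindenstrauss [14] showed that any $N$ points in Euclidean space can be mapped into $O(\varepsilon^{-2}\log N)$ dimensions while changing each squared distance by a factor of at most $1\pm\varepsilon$. In algorithms the map is usually drawn without looking at the points, and one asks for the following property.

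**Definition 1.1** (Johnson–Lindenstrauss transform). A random matrix $\mathbf M$ is a $\operatorname{JLT}(\varepsilon,\delta,N)$ on a set of vectors $\mathcal Y$ if, for each $N$-point set $\mathcal X\subseteq\mathcal Y$, the event

$$
(\forall \mathbf x,\mathbf y\in\mathcal X)\qquad (1-\varepsilon)\|\mathbf x-\mathbf y\|_2^2\le\|\mathbf M\mathbf x-\mathbf M\mathbf y\|_2^2\le(1+\varepsilon)\|\mathbf x-\mathbf y\|_2^2
$$

has probability at least $1-\delta$.

Tensor computations often involve Kronecker vectors $\mathbf x^{(1)}\otimes\cdots\otimes\mathbf x^{(P)}$ with $\mathbf x^{(p)}\in\mathbb R^{I_p}$. Their length $\tilde I=I_1\cdots I_P$ can be too large for them to be formed explicitly. The KFJLT of Battaglino, Ballard and Kolda [7] adapts the fast transform of Ailon and Chazelle [3] to this setting. It mixes each factor separately and then samples $J$ entries of the product. Jin, Kolda and Ward [13] proved that it is a JLT. The main result of Malik and Becker [15, Theorem 4.2] is that, for $\varepsilon,\delta\in(0,1)$, the KFJLT is a $\operatorname{JLT}(\varepsilon,\delta,N)$ on the Kronecker vectors whenever

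$$
J>\frac{16}{3}\cdot4^P\varepsilon^{-2}\ln\Big(\frac{4N^2(P+1)}{\delta}\Big)\prod_{p=1}^P\ln\Big(\frac{4I_pN^2(P+1)}{\delta}\Big). \tag{1}
$$

We give a simpler proof of this theorem. The usual approach first shows that all entries of the mixed vector, or all sampled entries, are small, and then applies a concentration inequality to the sample. We bound the error of the sketch directly by the size of a single random entry. No maximum over entries is taken, so neither $\log I_p$ nor $\log(1/\varepsilon)$ appears. The complete argument consists of Lemma 3.2 and Theorems 4.1 and 4.2.

## 2. Other Related Work

The proof in [15] first establishes a subspace embedding, for which it imports three results:

- a coherence bound for the randomized Hadamard transform;
- a coherence inequality for Khatri–Rao products;
- a leverage score sampling theorem, which rests on a matrix Chernoff bound.

We use none of these. The proofs of Jin et al. [13] and of Bamberger, Krahmer and Ward [5] rely on the restricted isometry property of subsampled orthogonal matrices, which is a considerably deeper result.

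The closest earlier analysis, and the most elementary one we know, is due to Ahle and Knudsen [2, Theorem 3]. It also appears in [1], and a related moment analysis for $P=1$ is in [11]. They show that $J=O\big(C^P\varepsilon^{-2}\log(1/\delta)\log^P(1/(\varepsilon\delta))\big)$ rows suffice for one arbitrary vector. Their ingredients are a Khintchine inequality for Kronecker products, a Rosenthal-type inequality for the sample, and an estimate for the largest sampled entry. We keep the first ingredient and replace the other two by displays (2) and (3) below. Their statement does not imply (1), because its constants are unspecified and it has additional logarithms of $1/\varepsilon$. Beretta and Musco [8] recently combined the same type of Khintchine inequality with truncation and a matrix Chernoff bound. They treat sketches with independent rows, whereas the rows of the KFJLT share their signs.

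Our sampling step is an instance of size-bias coupling from Stein's method. Ghosh and Goldstein [12] and Arratia and Baxendale [4] used such couplings to prove concentration, and moment inequalities by Stein's method appear in work of Chatterjee [10]. The binomial expansion followed by Hölder's inequality in (3) is the calculation of Barbour, Ross and Wen [6, proof of Theorem 2.1; see also Section 4.3], and we carry it out in full. Our contribution is to apply this coupling to the KFJLT, jointly over the signs and the sample, where its increment is bounded by one entry of the mixed vector. We are not aware of an earlier proof of this kind for the transform.

## 3. Preliminaries

Matrices and vectors are set in bold, and $[n]=\{1,\dots,n\}$. The Euclidean norm is $\|\cdot\|_2$. For a real random variable $Z$, we write $\|Z\|_{L_k}=(\mathbb E|Z|^k)^{1/k}$. A Rademacher vector has independent entries that are uniform on $\{-1,1\}$.

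**Definition 3.1** (KFJLT, as in [15]). For $p\in[P]$, let $\mathbf H^{(p)}$ be a normalized Hadamard matrix, that is, an orthogonal $I_p\times I_p$ matrix with entries $\pm I_p^{-1/2}$. Let $\mathbf D^{(p)}$ be diagonal with a Rademacher vector on its diagonal. Let $v_1,\dots,v_J$ be uniform on $[\tilde I]$. All of these random objects are independent. Define $\boldsymbol\Phi\in\mathbb R^{\tilde I\times\tilde I}$ and the rows of $\mathbf S\in\mathbb R^{J\times\tilde I}$ by

$$
\boldsymbol\Phi=\bigotimes_{p=1}^P\mathbf H^{(p)}\mathbf D^{(p)},\qquad \mathbf S_{j:}=\sqrt{\tilde I/J}\;\mathbf e_{v_j}^\top,
$$

where $\mathbf e_i$ is the $i$th standard basis vector. The *KFJLT* is the matrix $\mathbf S\boldsymbol\Phi$.

We need two properties of $\boldsymbol\Phi$, both immediate from the definition. It is orthogonal, and each fixed row of $\tilde I^{1/2}\boldsymbol\Phi$ is a Kronecker product of $P$ independent Rademacher vectors.

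The next lemma is the Khintchine inequality for such products. Estimates of this kind go back to Bonami [9], and this one is a case of [2, Lemma 2]. We include the standard proof.

**Lemma 3.2.** *Let $\boldsymbol\xi^{(p)}\in\mathbb R^{I_p}$, $p\in[P]$, be independent Rademacher vectors, let $\mathbf z\in\mathbb R^{\tilde I}$, and put $Z=\langle\boldsymbol\xi^{(1)}\otimes\cdots\otimes\boldsymbol\xi^{(P)},\mathbf z\rangle$. For every integer $m\ge1$,*

$$
\mathbb EZ^{2m}\le\big(1\cdot3\cdots(2m-1)\big)^P\,\|\mathbf z\|_2^{2m}.
$$

*Proof.* With $c=(1\cdot3\cdots(2m-1))^{1/m}$, the claim reads $\|Z^2\|_{L_m}\le c^P\|\mathbf z\|_2^2$.

For $P=1$, expand $Z^{2m}$ and replace the signs by independent standard Gaussians. Terms containing an odd power have mean zero before and after the replacement, and the means of the other terms do not decrease. The Gaussian sum has $2m$th moment $c^m\|\mathbf z\|_2^{2m}$, as required.

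For $P>1$, cut $\mathbf z$ into $I_1$ consecutive blocks $\mathbf z_i$ of equal length. Then $Z=\sum_i\xi^{(1)}_iZ_i$, where $Z_i=\langle\boldsymbol\xi^{(2)}\otimes\cdots\otimes\boldsymbol\xi^{(P)},\mathbf z_i\rangle$. Apply the case $P=1$ conditionally on the $Z_i$, then Minkowski's inequality, then induction:

$$
\|Z^2\|_{L_m}\le c\,\Big\|\sum_iZ_i^2\Big\|_{L_m}\le c\sum_i\|Z_i^2\|_{L_m}\le c^P\sum_i\|\mathbf z_i\|_2^2=c^P\|\mathbf z\|_2^2.\qquad\square
$$

## 4. Main Results

We begin with a moment bound for the distortion of one vector.

**Theorem 4.1.** *Let $\mathbf z\in\mathbb R^{\tilde I}$ be a unit vector and let $k\ge2$ be an even integer. Put $Y=\|\mathbf S\boldsymbol\Phi\mathbf z\|_2^2$ and $a=\|Y-1\|_{L_k}$. Then*

$$
a\ln(1+a)\le\frac{k(k+2)^P}{J}.
$$

*Proof.* Let $\ell_i=(\boldsymbol\Phi\mathbf z)_i^2$. These are the leverage scores of $\boldsymbol\Phi\mathbf z$, and they sum to one because $\boldsymbol\Phi$ is orthogonal. With $w_i=\tilde I\ell_i/J$, we have $Y=w_{v_1}+\dots+w_{v_J}$. Given $\boldsymbol\Phi$ and $\mathbf S$, draw one extra index $u$, equal to $i$ with probability $\ell_i$. Put $W=w_u$ and $b=\|W\|_{L_k}$.

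Let $f$ be a nondecreasing function. Conditionally on $\boldsymbol\Phi$,

$$
\mathbb E[Yf(Y)]=J\,\mathbb E[w_{v_1}f(Y)]=\sum_i\ell_i\,\mathbb Ef(w_i+w_{v_2}+\dots+w_{v_J})\le\mathbb Ef(W+Y). \tag{2}
$$

The first step uses symmetry among the $v_j$, the second sums over the values of $v_1$, and the third adds $w_{v_1}\ge0$ to the argument of $f$. Averaging over $\boldsymbol\Phi$ shows that $\mathbb E[Yf(Y)]\le\mathbb Ef(W+Y)$ also holds unconditionally.

Since $k$ is even, we may take $f(y)=(y-1)^{k-1}$. Subtracting $\mathbb Ef(Y)$ from both sides and expanding gives

$$
a^k\le\sum_{m=1}^{k-1}\binom{k-1}{m}\mathbb E\big[W^m(Y-1)^{k-1-m}\big]\le(a+b)^{k-1}-a^{k-1}, \tag{3}
$$

because Hölder's inequality bounds the $m$th expectation by $b^ma^{k-1-m}$. We may assume $a>0$. Dividing (3) by $a^{k-1}$ gives $1+a\le(1+b/a)^{k-1}\le e^{kb/a}$, that is,

$$
a\ln(1+a)\le kb.
$$

It remains to bound $b$. Lemma 3.2 with $m=k+1$, applied to each row of $\tilde I^{1/2}\boldsymbol\Phi$, yields

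$$
(Jb)^k=\mathbb E\sum_i\ell_i(\tilde I\ell_i)^k=\frac1{\tilde I}\sum_i\mathbb E(\tilde I\ell_i)^{k+1}\le\big(3\cdot5\cdots(2k+1)\big)^P\le(k+2)^{kP}.
$$

The last step is the AM–GM inequality for the $k$ numbers $3,5,\dots,2k+1$, whose mean is $k+2$. Hence $b\le(k+2)^P/J$. $\square$

The main theorem follows by Markov's inequality. There is nothing to prove for a single point, so we take $N\ge2$.

**Theorem 4.2.** *Let $\varepsilon,\delta\in(0,1)$, let $N\ge2$, and put $\lambda=\ln(4N^2/\delta)$. If*

$$
J\ge9\,\varepsilon^{-2}\lambda(\lambda+2)^P, \tag{4}
$$

*then the KFJLT is a $\operatorname{JLT}(\varepsilon,\delta,N)$ on all of $\mathbb R^{\tilde I}$. In particular, this conclusion holds under condition (1).*

*Proof.* Since $\lambda>2$, there is an even integer $k\ge2$ with $\lambda-2<k\le\lambda$. For any unit vector $\mathbf z$, Theorem 4.1 and (4) give $a\ln(1+a)\le\varepsilon^2/9$. On the other hand, concavity of the logarithm gives

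$$
\frac\varepsilon e\ln\Big(1+\frac\varepsilon e\Big)\ge\frac{\ln(1+1/e)}{e}\,\varepsilon^2>0.115\,\varepsilon^2>\frac{\varepsilon^2}9.
$$

As $t\ln(1+t)$ is increasing for $t\ge0$, it follows that $a\le\varepsilon/e$. By Markov's inequality and $e^2<8$,

$$
\mathbb P\Big(\big|\|\mathbf S\boldsymbol\Phi\mathbf z\|_2^2-1\big|>\varepsilon\Big)\le(a/\varepsilon)^k\le e^{-k}<e^{2-\lambda}<\frac{2\delta}{N^2}.
$$

Apply this to $\mathbf z=(\mathbf x-\mathbf y)/\|\mathbf x-\mathbf y\|_2$ for each unordered pair of distinct points in an $N$-point set. There are fewer than $N^2/2$ pairs, so the total failure probability is below $\delta$.

Finally, $\lambda>2$ and $P\ge1$ give

$$
9\lambda(\lambda+2)^P\le9\cdot2^P\lambda^{P+1}\le\tfrac{16}3\cdot4^P\lambda^{P+1}.
$$

Each of the $P+1$ logarithms in (1) is at least $\lambda$, so (1) implies (4). $\square$

Theorem 4.2 therefore contains [15, Theorem 4.2] for every choice of the parameters. It also removes the dependence on $I_1,\dots,I_P$ and the restriction to Kronecker vectors. Compared with [1, 2], condition (4) has the same power of $\log(N/\delta)$ and no logarithm of $1/\varepsilon$. It does not supersede the bound in [5], whose leading dependence on $N$ is $\log^PN$ instead of $\log^{P+1}N$, at the cost of further logarithmic factors that involve $\tilde I$ and $1/\varepsilon$.

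**Remark 4.3.** The experiments in [15, Section 5] sample rows without replacement. Both theorems hold for that variant when $J\le\tilde I$, since the sampling scheme enters only through (2). The indices are still exchangeable and individually uniform. A sample conditioned on $v_1=i$ can be obtained from an unconditioned one by exchanging the labels $v_1$ and $i$. This increases $Y$ by at most $w_i$, so $\mathbb E[Yf(Y)]\le\mathbb Ef(W+Y)$ remains true.

**Remark 4.4.** A subspace embedding, which is the intermediate step in [15], follows from Theorem 4.1 by a standard reduction (see [16]). Put $\lambda=\ln(8/\delta)$ and suppose

$$
J\ge9R^2\varepsilon^{-2}\lambda(\lambda+2)^P.
$$

Choose an even $k\ge2$ with $\lambda-2<k\le\lambda$, and let $Q(\mathbf x)=\|\mathbf S\boldsymbol\Phi\mathbf x\|_2^2-\|\mathbf x\|_2^2$. The argument above, with $\varepsilon/R$ in place of $\varepsilon$, gives $\|Q(\mathbf x)\|_{L_k}\le\varepsilon\|\mathbf x\|_2^2/(eR)$ for every $\mathbf x$.

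In an orthonormal basis $\mathbf u_1,\dots,\mathbf u_R$ of a fixed subspace, the matrix of the quadratic form $Q$ has entries $\frac14\big(Q(\mathbf u_r+\mathbf u_s)-Q(\mathbf u_r-\mathbf u_s)\big)$. Each entry has $L_k$ norm at most $\varepsilon/(eR)$. By Minkowski's inequality in $L_{k/2}$, the Frobenius norm of this matrix has $L_k$ norm at most $\varepsilon/e$. So with probability at least $1-e^{-k}>1-\delta$, we have $|Q(\mathbf x)|\le\varepsilon\|\mathbf x\|_2^2$ on the whole subspace. Here $R$ appears to the power $2$, compared with $P+1$ in [15, Theorem 4.1], and the subspace need not be spanned by Kronecker vectors.

## 5. Conclusion

The guarantee of Malik and Becker follows from two elementary facts. The moments of the sampling error are controlled by those of one entry drawn according to leverage scores, and the moments of that entry are controlled by Khintchine's inequality. Together they show that, for fixed $P$, a KFJLT with $O(\varepsilon^{-2}\log^{P+1}(N/\delta))$ rows preserves the distances among any $N$ vectors. The explicit threshold (4) is always below the original threshold (1).
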